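# Brownian weighted least squares for count and binary time series with strong cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ count or binary observation-driven series with common dynamics, observed over $T$ periods, whose contemporaneous dependence is exchangeable but otherwise unknown. Under a Gaussian copula, the marginal quasi-likelihood estimator and two-stage weighted least squares with an equicorrelation matrix are both shown to keep a variance of order at least $1/T$, however many series are pooled. The remedy is a working covariance that does not involve the copula: a diagonal matrix plus a Brownian covariance evaluated at the conditional means. It is minimax within a factor of two in every dimension. Under an explicit information condition, a multi-stage estimator built on it recovers all parameters except a level and a scale at rate $\sqrt{dT}$. For a class of dependence structures that includes Gaussian copulas, no weighting reaches this rate without the condition, and the estimator is as efficient as infeasible generalized least squares. For the feedback coefficient of the Gaussian-copula INGARCH model, the condition is proved whenever the intercept is large enough. The two earlier estimators then have asymptotic relative efficiency zero.

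## 1 Introduction

Observation-driven models describe a non-negative time series through its conditional mean. The INGARCH model (Ferland et al., 2006) is the standard example for counts. Fokianos et al. (2020) made it multivariate by placing a copula on the waiting times of Poisson processes. Binary analogues are studied by Armillotta (2023) and, under conditional independence, by Bykhovskaya and Meddahi (2026).

The joint likelihood of dependent discrete series is rarely tractable. The usual substitute is the marginal Quasi-Maximum Likelihood Estimator (QMLE), which is consistent (Gourieroux et al., 1984) but ignores the dependence. Building on Aknouche and Francq (2023), Armillotta (2023) proposed a two-stage Multivariate Weighted Least Squares Estimator (MWLSE). It reaches the bound of Godambe (1985) when its working covariance is the true conditional covariance. That matrix is unknown, so an equicorrelation matrix is used in practice, as in Liang and Zeger (1986). In Armillotta's simulations the gain over the QMLE increases with the dimension. This raises two questions: how large can the gain become, and which weights deliver it when the copula is unknown?

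Existing large-panel results do not answer them. The increasing-dimension theory of Armillotta and Fokianos (2024) restricts the strength of the contemporaneous dependence. Pooled quasi-likelihood (Pakel et al., 2011) does not exploit it. Pesaran (2006), Bai (2009) and Chen et al. (2021) remove finitely many factors that enter in a known way. The closest work is Gagliardini and Gouriéroux (2014), who obtain the rate $\sqrt{dT}$ for some parameters and $\sqrt T$ for others, given a parametric likelihood with a finite-dimensional factor. In the waiting-time model the common shock is infinite-dimensional and acts through an unknown copula.

This paper answers both questions for series with common dynamics and exchangeable dependence, the setting that equicorrelation is meant to describe. For discrete data a common shock perturbs the conditional mean by a random *function* of that mean, and an equicorrelation matrix can remove only one direction of this function. The marginal laws, however, force its covariance to be dominated by that of a Brownian motion. Brownian weights therefore remove the common shock under every exchangeable copula, with no smoothness assumption. The variance falls by a factor of order $d$ and reaches the Godambe bound.

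Several tools are borrowed. Conditioning on common shocks follows Andrews (2005), and sample splitting follows Bickel (1982). Least squares with a Brownian covariance is partial spline smoothing (Kimeldorf and Wahba, 1970; Green et al., 1985). The information matrix has the form known from single-index models (Ichimura, 1993), although here the link is random, possibly discontinuous, and redrawn in each period. The entropy inequality (A.5) adapts an idea from the dimension theory of self-similar measures (Feng and Hu, 2009; Breuillard and Varjú, 2020).

Section 2 sets out the model and the failure of existing weights. Section 3 introduces the estimator and establishes its limit law and efficiency. Section 4 verifies the assumptions for count and binary autoregressions, and Section 5 concludes. Proofs are in the Appendix.

## 2 Inefficiency of QMLE and of equicorrelation weights

Let $(F_t)_{t\in\mathbb Z}$ be iid common shocks and let $(\varepsilon_{it})_{i\ge1,t\in\mathbb Z}$ be iid individual shocks independent of them. Both may be infinite-dimensional. Put $N_{it}(s)=N(s;F_t,\varepsilon_{it})$ for an unknown measurable map $N$. By de Finetti's theorem, every infinite exchangeable family of counting processes has this form. Two cases are treated together.

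- *Counts.* Each $N_{it}$ is a unit-rate Poisson process. Set $\Lambda=(0,\infty)$ and $k^*(s,s')=\min(s,s')$.
- *Binary data.* $N_{it}(s)=1\{U_{it}\le s\}$ with $U_{it}$ uniform. Set $\Lambda=(0,1)$ and $k^*(s,s')=\min(s,s')-ss'$.

In both cases $k^*$ is the covariance function of $N_{it}$, and $\nu(s)=k^*(s,s)$ is the marginal variance function. The observations are

$$Y_{it}=N_{it}(\lambda_{it}),\qquad \lambda_{it}=\lambda_{it}(\theta_0),\qquad \lambda_{it}(\theta)=\omega+b\,u_{it}(\beta),\qquad i\le d,\ t\le T, \tag{1}$$

where $\theta=(\omega,b,\beta')'$. The index $u_{it}(\beta)\ge0$ is a known function of the past of series $i$ and possibly of its past covariates. As in Armillotta (2023), all criteria are written with the stationary index.

Dropping $i$ denotes the $d$-vector, and $e_t=Y_t-\lambda_t$. Let $\mathcal F_t$ be generated by all shocks up to time $t$, and let $\mathcal E=\sigma(F_t:t\in\mathbb Z)$. Define

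$$m_t(s)=\mathrm E[N_{it}(s)\mid F_t],\qquad k^0(s,s')=\mathrm{Cov}(m_t(s),m_t(s')),\qquad v(s)=\nu(s)-k^0(s,s).$$

The true conditional covariance is

$$V_t=\mathrm{Var}(Y_t\mid\mathcal F_{t-1})=D_t+K_t^0,\qquad D_t=\mathrm{diag}\{v(\lambda_{it})\},\qquad K^0_t=[k^0(\lambda_{it},\lambda_{lt})]_{i,l}. \tag{2}$$

**Example 1** (Linear model with Gaussian copula). Let

$$\lambda_{it}=c+a\lambda_{i,t-1}+bY_{i,t-1},\qquad a,b,c>0, \tag{3}$$

with $a+b<1$ for counts and $a+b+c<1$ for binary data. These are the INGARCH and binary models of Armillotta (2023) with scalar coefficient matrices and a common intercept. They have the form (1) with $\omega=c/(1-a)$, $\beta=a$ and $u_{it}(a)=\sum_{k\ge0}a^kY_{i,t-1-k}$.

For $\rho\in(0,1)$, put $U_{it,l}=\Phi(\sqrt\rho F_{t,l}+\sqrt{1-\rho}\,\varepsilon_{it,l})$, where all shock coordinates are independent standard normals. For counts, $N_{it}$ has waiting times $Q_{it,l}=-\log(1-U_{it,l})$, $l\ge1$. For binary data, $U_{it}=U_{it,1}$.

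Write $\dot\lambda_t=\partial\lambda_t(\theta_0)/\partial\theta'$. For fixed $d$, least squares with predictable weights $W_t$ has asymptotic variance $\Sigma_d(W)/T$, where

$$\Sigma_d(W)=\mathrm E[\dot\lambda_t'W_t\dot\lambda_t]^{-1}\,\mathrm E[\dot\lambda_t'W_tV_tW_t\dot\lambda_t]\,\mathrm E[\dot\lambda_t'W_t\dot\lambda_t]^{-1}\ \ge\ G_d^{-1},\qquad G_d=\mathrm E[\dot\lambda_t'V_t^{-1}\dot\lambda_t] \tag{4}$$

(Armillotta, 2023, Theorems 1–2). Matrix inequalities are in the positive semi-definite order. The QMLE and the equicorrelation MWLSE correspond to

$$W_t^{(r)}=D_t^{*-1/2}\{(1-r)I+r\mathbf 1\mathbf 1'\}^{-1}D_t^{*-1/2},\qquad D_t^*=\mathrm{diag}\{\nu(\lambda_{it})\}.$$

The QMLE has $r=0$. For the MWLSE, $r$ is the correlation between the Pearson residuals of two series, which does not depend on $d$.

**Theorem 1.** *In Example 1, for every $r\in[0,1)$, the smallest eigenvalue of $\Sigma_d(W^{(r)})$ is bounded away from zero as $d\to\infty$.*

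With either estimator, an arbitrarily large panel is therefore worth only a bounded number of independent series, for every parameter.

## 3 Brownian Weighted Least Squares Estimators

The choice of weights rests on the following bound. Put

$$V_t^*=D_t^*+[k^*(\lambda_{it},\lambda_{lt})]_{i,l}.$$

The second term is the covariance of a Brownian motion (counts) or a Brownian bridge (binary data) at the times $\lambda_{1t},\dots,\lambda_{dt}$.

**Theorem 2.** *For every $d$ and every exchangeable structure, $V_t\le V_t^*$. One exchangeable structure has $V_t=V_t^*/2$.*

*Consequently, fix a design $(\lambda_t,\dot\lambda_t)_{t\le T}$ of full rank, and let $\Sigma(W,V)$ be the sandwich in (4) with expectations replaced by time averages. Then, for all positive definite weights $W$ and all vectors $\ell$,*

$$\sup_V\ \ell'\Sigma(V^{*-1},V)\ell\ \le\ 2\sup_V\ \ell'\Sigma(W,V)\ell,$$

*where the suprema are over all exchangeable structures.*

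For a multiplicative duration model, the analogue of $k^*$ is proportional to $ss'$, and $V_t^*$ has exactly the equicorrelation form. The difficulty with discrete data is that $k^*$ has infinite rank.

The estimator uses the Brownian kernel on the scale of the index, with two extra terms that absorb errors in $\omega$ and $b$:

$$K_t(\beta)=\big[\,1+u_{it}(\beta)u_{lt}(\beta)+\min\{u_{it}(\beta),u_{lt}(\beta)\}\,\big]_{i,l}.$$

These weights depend on the ordering of the series, which a first-stage estimate determines only roughly. The Brownian term is therefore introduced gradually, in $J\ge1$ steps. Let $n=\lfloor T/\log T\rfloor$. Split the sample into consecutive blocks $B_0,\dots,B_{J-1}$ of length $n$ and a last block $B_J$ containing the rest.

*First stage.* Let $\tilde\theta$ and $\bar\theta$ be the unweighted least squares estimators over the parameter set $\Theta$, computed from $B_0$ and from the whole sample respectively. Put $\tilde\lambda_{it}=\lambda_{it}(\tilde\theta)$ and $\tilde e_{it}=Y_{it}-\tilde\lambda_{it}$.

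*Diagonal weights.* Let $\Psi$ be the set of functions $\psi\ge0$ on $\bar\Lambda^2$ with $\psi(0,0)=0$ and $|\sqrt{\psi(p)}-\sqrt{\psi(p')}|\le\|p-p'\|_1^{1/2}$. Let $\hat\psi$ be a measurable minimizer over $\Psi$ of

$$\sum_{t\in B_0}\sum_{i<d}\Big\{\tfrac12(\tilde e_{it}-\tilde e_{i+1,t})^2-\psi(\tilde\lambda_{it},\tilde\lambda_{i+1,t})\Big\}^2. \tag{5}$$

Let $\hat v(s)$ be $\hat\psi(s,s)$ truncated to $[(1-\bar r)\nu(s),\nu(s)]$, with $\bar r$ as in A4 below. Set $\hat D_t=\mathrm{diag}\{\hat v(\tilde\lambda_{it})\}$.

*Later stages.* Start from $\hat\beta^{(0)}=\tilde\beta$. For $j=1,\dots,J$, let $\hat u_t$, $\hat X_t$ and $\hat K_t$ be $u_t(\beta)$, $\partial u_t(\beta)/\partial\beta'$ and $K_t(\beta)$ evaluated at $\hat\beta^{(j-1)}$. Set

$$\hat W_t=(\hat D_t+\phi_j\hat K_t)^{-1},\qquad \phi_j=d^{\,j/J-1},\qquad \hat H_j=\frac1{d|B_j|}\sum_{t\in B_j}\hat X_t'\hat W_t\hat X_t,$$

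$$\hat\beta^{(j)}=\hat\beta^{(j-1)}+\frac{\hat H_j^{-1}}{\check b\,d|B_j|}\sum_{t\in B_j}\hat X_t'\hat W_t\,(Y_t-\check\omega\mathbf 1-\check b\,\hat u_t), \tag{6}$$

and project the result on the parameter set. Here $(\check\omega,\check b)$ is taken from $\tilde\theta$ if $j<J$ and from $\bar\theta$ if $j=J$. The Brownian Weighted Least Squares Estimator (BWLSE) is $\hat\beta=\hat\beta^{(J)}$.

After the indices are sorted and first differences are taken, $\hat W_t^{-1}$ is tridiagonal plus a matrix of rank two. Applying $\hat W_t$ thus costs $O(d\log d)$ operations.

### 3.1 Asymptotic results for BWLSEs

Let $u_{it}=u_{it}(\beta_0)$ and $x_{it}=\partial u_{it}(\beta_0)/\partial\beta$. Define

$$x^\perp_{it}=x_{it}-\mathrm E[x_{it}\mid u_{it},\mathcal E],\qquad \mathcal I=b_0^2\,\mathrm E\left[\frac{x^\perp_{it}x^{\perp\prime}_{it}}{v(\lambda_{it})}\right].$$

The assumptions on the model are as follows.

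- **A1** The observations and covariates of series $i$ at time $t$ are a fixed measurable function of $(F_s,\varepsilon_{is})_{s\le t}$.
- **A2** $\Theta$ is a compact rectangle on which $\omega,b>0$, and $\theta_0$ is interior. On $\Theta$, $\nu(\lambda_{it}(\theta))\ge\underline\nu>0$. The map $u_{it}(\cdot)$ is twice continuously differentiable, and $\xi_{it}=1+\sup_\beta(|u_{it}|+\|\partial u_{it}\|+\|\partial^2u_{it}\|)$ has moments of all orders.
- **A3** $\lambda_{it}(\theta)=\lambda_{it}$ a.s. only if $\theta=\theta_0$.
- **A4** $k^0(s,s)\le\bar r\,\nu(s)$ on $\Lambda$ for a known $\bar r<1$.
- **A5** $\mathcal I$ is positive definite.

Assumption A4 bounds the correlation of two series with equal means. Assumption A5 says that, within a cross-section, no linear combination of the derivatives of the index is a function of the index. The next two conditions govern the growth of $d$.

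- **B1** For some $\kappa\in[0,1]$ and $L<\infty$, a.s. $\mathrm P(s\le u_{it}\le s+h\mid\mathcal E)\le Lh^\kappa$ for all $s$ and all $h>0$.
- **B2** $d\to\infty$ and $d\le T^\alpha$, where $\alpha\left(\frac{1-\kappa}{1+\kappa}+\frac1J\right)<1$.

B1 always holds with $\kappa=0$, which allows any $\alpha<1$ if $J$ is large enough. With $\kappa=1$, any polynomial growth is allowed by taking $J>\alpha$. The dimension may diverge arbitrarily slowly.

**Theorem 3.** *Under A1–A5 and B1–B2,*

$$\sqrt{dT}\,(\hat\beta-\beta_0)\xrightarrow{d}N(0,\mathcal I^{-1}),\qquad \bar b^{\,2}\hat H_J\xrightarrow{p}\mathcal I .$$

Efficiency requires the common shock to act in every direction.

- **C1** $\iint k^0\,d\mu\,d\mu>0$ for every non-zero signed measure $\mu$ on $\Lambda$ with $\int(1+s)\,|\mu|(ds)<\infty$.

**Theorem 4.** *Under A1, A2, A4 and C1,*

$$d^{-1}G_d\longrightarrow\begin{pmatrix}0_{2\times2}&0\\0&\mathcal I\end{pmatrix}\qquad\text{as } d\to\infty .$$

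Thus, under C1, the BWLSE is as efficient as the generalized least squares estimator that knows $V_t$, $\omega_0$ and $b_0$. By (4), no weights give $\omega$ or $b$ a variance of order $1/(dT)$. If A5 fails, no weights do so for the whole of $\beta$. When C1 fails, as it does under independence, Theorem 3 remains valid but the BWLSE need not be efficient.

## 4 Conditional mean modeling examples

Besides (3), consider its extension with a covariate,

$$\lambda_{it}=c+a\lambda_{i,t-1}+b(Y_{i,t-1}+\gamma Z_{i,t-1}),\qquad \gamma>0,\quad\beta=(a,\gamma)'. \tag{7}$$

The $Z_{it}\ge0$ are iid components of the individual shocks, independent of the $F_t$ and the $N_{it}$. They have moments of all orders and a bounded density that is positive on an interval longer than $1/\gamma_0$.

In both models, $\Theta$ is a compact rectangle of positive parameters with $a<1$ and $\theta_0$ interior. For binary data it is also required that $\omega+b(1+\gamma\sup Z)/(1-a)<1$ on $\Theta$, with $\gamma=0$ in (3). The copula is the Gaussian one of Example 1, with $0<\rho\le\bar r$. The subscript on true values is dropped.

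**Proposition 1.** *Models (3) and (7) satisfy A1–A4 and C1. Model (7) also satisfies A5, and B1 with $\kappa=1$.*

Without covariates, the index is a geometric sum of integers and may have a singular law. A5 is then more delicate.

**Proposition 2.** *In the count model (3), for every $(a,b,\rho)$ there is a finite $c_*(a,b,\rho)$ such that A5 holds for all $c\ge c_*$. If $a$ is algebraic, in particular rational, A5 holds for all $c>0$.*

**Corollary 1.** *In either case of Proposition 2, let $d\to\infty$ with $d\le T^\alpha$ and $\alpha<1$, and take $J>\alpha/(1-\alpha)$. Then $\sqrt{dT}(\hat a-a)\xrightarrow{d}N(0,1/\mathcal I)$. For every choice of weights, $\liminf_d d\,[\Sigma_d(W)]_{aa}\ge1/\mathcal I$. For the QMLE and the equicorrelation MWLSE, $d\,[\Sigma_d(W)]_{aa}$ grows at least linearly in $d$.*

For binary data some restriction is unavoidable. If $a<1/2$, the index determines the whole past of the series, so $\mathcal I=0$. Let $\mathfrak h(p)=-p\log p-(1-p)\log(1-p)$.

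**Proposition 3.** *In the binary model (3), let $\sigma^2=\frac12\mathrm E(e_{1t}-e_{2t})^2$, and let $p_*\le1/2$ solve $p_*(1-p_*)=a^4\sigma^2$. Then A5, and hence the conclusion of Corollary 1, holds if*

$$\mathrm E\,\mathfrak h(m_t(\lambda_{it}))>\log(1/a)+\mathfrak h(p_*). \tag{8}$$

For instance, as $(\omega,b,a,\rho)\to(1/2,0,0.8,1/2)$, the law of $m_t(\lambda_{it})$ tends to the uniform law and $\sigma^2\to1/6$. The two sides of (8) tend to $0.5$ and $0.486\ldots$, so (8) holds on an open set of parameters.

## 5 Conclusions

For discrete series, exchangeable dependence calls for a Brownian working covariance. Equicorrelation weights can lose a factor of order $d$ in variance. Brownian weights recover the rate of an independent panel and the generalized least squares bound, without a model for the copula.

The results assume common dynamics and exchangeability, and the limit law is pointwise in the parameter. Efficiency refers to the bound (4), not to maximum likelihood with a known copula. Finite-sample performance has not been examined. Theorem 2 holds for any design, which makes network autoregressions a natural next case.

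## Appendix A

### A.1 Preliminary results

Write $\|y\|_M^2=y'My$ and $v_{it}=v(\lambda_{it})$. Constants $C$ do not depend on $d$ or $T$. Since $\mathrm{Var}\{N_{it}(s)-N_{it}(s')\}\le|s-s'|$, the functions $k^0$ and $v$ are continuous.

Under A1 the series are iid given $\mathcal E$. Let $\pi_t$ be the conditional law of $u_{it}$. The shocks $F_s$, $s\ge t$, are independent of $\mathcal F_{t-1}$, so $\pi_t$ and $x_{it}^\perp$ are $\mathcal F_{t-1}$-measurable. Split $e_t=\eta_t+\zeta_t$, where

$$\eta_{it}=Y_{it}-m_t(\lambda_{it}),\qquad \zeta_{it}=m_t(\lambda_{it})-\lambda_{it}.$$

Both are martingale differences, with conditional covariances $D_t$ and $K_t^0$ respectively. Two standard facts are used.

**(F1)** Take an integrable function of the history of series $i$, or of the pair $(i,i+1)$. Its average over $i$ and over a time block of diverging length converges in $L^1$ to its mean, uniformly in $d$. This follows from the ergodic theorem for one $i$ and the triangle inequality. Convergence is also uniform in a parameter from a compact metric space, given continuity and an integrable envelope.

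**(F2)** If the $y_t$ are predictable and $\sum_t\|y_t\|^2_{V_t}=O_p(r_T^2)$, then $\sum_ty_t'e_t=O_p(r_T)$, by Lenglart's inequality. The same holds with $o_p$, and for $\eta_t$ and $\zeta_t$ with their covariances.

**Lemma 1.** *For the Gaussian copula, $k^0(s,s)\le\rho\,\nu(s)$ and C1 holds. Moreover $\mathrm P(N_{it}(s)=y\mid F_t)>0$ for all $s\in\Lambda$ and all $y$ in the sample space.*

*Proof.* Let $f$ be a centered square-integrable function of $(U_{it,l})_l$, with components $f_q$ in the Hermite expansion. Mehler's formula gives $\mathrm{Var}\,\mathrm E[f\mid F_t]=\sum_{q\ge1}\rho^q\,\mathrm Ef_q^2$. This is at most $\rho\,\mathrm{Var}f$, and it is positive unless $f=0$.

Taking $f=N_{it}(s)-s$ gives the first claim. Taking $f=\int(N_{it}(s)-s)\,\mu(ds)$ gives C1. Indeed $\mathrm{Var}f$ equals $\int\mu([s,\infty))^2ds$ for counts and $\mathrm{Var}\,\mu([U_{it},1))$ for binary data, and either vanishes only if $\mu=0$. Finally, given $F_t$ the $U_{it,l}$ are independent with positive densities. ∎

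**Lemma 2.** *Assume A1, A2 and A4. Let $M_t=K_t(\beta_0)$ or, under C1, $M_t=K_t^0$. Let $y_t$ be a column of $\dot\lambda_t$, put $y^\perp_{it}=y_{it}-\mathrm E[y_{it}\mid u_{it},\mathcal E]$, and set $w_t=(D_t+M_t)^{-1}y_t$. Then*

$$\mathrm E\|w_t-D_t^{-1}y_t^\perp\|_{D_t}^2+\mathrm E\|w_t\|_{M_t}^2=o(d).$$

*Proof.* Drop $t$. In both cases $M=[k(u_i,u_l)]$ for a continuous kernel with $k(u,u)\le C(1+u^2)$. This kernel is strictly positive definite in the sense of C1. For $K_t$ that follows from

$$\iint k\,d\mu\,d\mu\ge\mu([0,\infty))^2+\int_0^\infty\mu([s,\infty))^2ds.$$

Put $W=(D+M)^{-1}$ and $R=D^{1/2}WD^{1/2}$, so that $0\le R\le I$. With $z=D^{-1/2}y^\perp$ and $\bar z=D^{-1/2}(y-y^\perp)$,

$$D^{1/2}(w-D^{-1}y^\perp)=R\bar z-(I-R)z,\qquad \|w\|_M^2=\|\bar z+z\|^2_{R(I-R)}.$$

It therefore suffices to show that $\mathrm E\,z'(I-R)z$ and $\mathrm E\,\bar z'R\bar z$ are $o(d)$.

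Given $\mathcal E$ and all the indices, the $z_i$ are independent and centered, and $R$ is fixed. Hence $\mathrm E\,z'(I-R)z=d\,\mathrm E[(1-R_{11})z_1^2]$. Now $1/W_{11}=\min\{p'(D+M)p:p_1=1\}$. Take $p_i=-1/q$ for the $q$ other series whose indices are nearest to $u_1$, and zero for the rest. These indices converge a.s. to $u_1$ as $d\to\infty$, because $u_1$ lies in the support of $\pi$. By continuity, $\limsup_d1/W_{11}\le v_1(1+1/q)$ for every $q$. Thus $R_{11}=v_1W_{11}\to1$ a.s., and dominated convergence applies.

Next fix the common shocks, and write $y_i-y_i^\perp=f(u_i)$ with $f\in L^2(\pi)$. Finite sums $g=\sum_j c_jk(\cdot,s_j)$ are dense in $L^2(\pi)$. Indeed, a function $f_0$ orthogonal to all of them has $\iint k\,d\mu\,d\mu=0$ for $d\mu=f_0\,d\pi$, so it vanishes.

For such a sum, the vector $\mathbf g=(g(u_i))_i$ satisfies $(p'\mathbf g)^2\le C_g\,p'Mp$ for all $p$, where $C_g=\sum c_jc_lk(s_j,s_l)$. So $\|\mathbf g\|_W^2\le C_g$, and

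$$\bar z'R\bar z\le C\sum_i(f-g)^2(u_i)+2C_g.$$

Letting $d\to\infty$ and then $g\to f$ gives $d^{-1}\mathrm E[\bar z'R\bar z\mid\mathcal E]\to0$ a.s. This quantity is at most $C\,\mathrm E[y_1^2\mid\mathcal E]$, so its mean also tends to zero. ∎

### A.2 Proofs of the results

#### Proof of Theorem 1

Stationarity and moments come from Proposition 1. Let $z_{it}=\dot\lambda_{it}/\sqrt{\nu(\lambda_{it})}$, where $\dot\lambda_{it}=(1,u_{it},bx_{it})'$, and let $\bar z_t$ be its cross-sectional average. Inverting the equicorrelation matrix gives

$$\frac{1-r}d\,\dot\lambda_t'W_t^{(r)}e_t=\frac1d\sum_i(z_{it}-\chi_d\bar z_t)\frac{e_{it}}{\sqrt{\nu(\lambda_{it})}},\qquad \chi_d=\frac{dr}{1+(d-1)r}\to\chi=1\{r>0\}.$$

By the law of large numbers given $\mathcal E$, this converges in $L^2$ to a vector $\Xi_t$. Since $d^{-1}\mathrm E[\dot\lambda_t'W^{(r)}_t\dot\lambda_t]$ is bounded, it suffices to prove that $\mathrm E\,\Xi_t\Xi_t'$ is positive definite.

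Fix $\ell\in\mathbb R^3$ and put $A_t=\chi\,\mathrm E[\ell'z_{it}\mid\mathcal E]$. Then $\ell'\Xi_t=\int(m_t(s)-s)\,\mu_t(ds)$, where

$$\mu_t(B)=\mathrm E\big[(\ell'z_{it}-A_t)\,\nu(\lambda_{it})^{-1/2}\,1\{\lambda_{it}\in B\}\mid\mathcal E\big]$$

is independent of $F_t$. Hence $\mathrm E(\ell'\Xi_t)^2=\mathrm E\iint k^0d\mu_t\,d\mu_t$. If this is zero, Lemma 1 gives $\mu_t=0$ a.s., that is,

$$\ell_1+\ell_2u_{it}+\ell_3b\,\mathrm E[x_{it}\mid u_{it},\mathcal E]=A_t\sqrt{\nu(\omega+bu_{it})}\quad\text{a.s.} \tag{A.1}$$

Drop $i$. Almost surely $\pi_t$ charges $(0,\epsilon)$ for every $\epsilon>0$. Indeed $a^qu_{t-q}$ is positive and tends to zero a.s., and by Lemma 1 a run of $q$ zeros has positive conditional probability.

Suppose $\ell_3\ne0$. By (A.1), $\mathrm E[x_t\mid u_t,\mathcal E]=f_t(u_t)$, where $f_t$ is smooth near zero and $f_t'(0)$ is a stationary sequence. The recursions

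$$u_{t+1}=au_t+Y_t,\qquad x_{t+1}=u_t+ax_t \tag{A.2}$$

give $\mathrm E[x_{t+1}\mid u_t,Y_t,\mathcal E]=u_t+af_t(u_t)$. On the event $\{u_{t+1}<1\}=\{Y_t=0,\ au_t<1\}$, this is a function of $(u_{t+1},\mathcal E)$, so it equals $f_{t+1}(u_{t+1})$.

Because $\mathrm P(Y_t=0\mid u_t,\mathcal E)>0$, it follows that $f_{t+1}(au)=u+af_t(u)$ for $\pi_t$-almost every $u<1/a$. The identity thus holds along a sequence $u\downarrow0$, which forces $f'_{t+1}(0)=f_t'(0)+1/a$ a.s. This contradicts stationarity.

Hence $\ell_3=0$, and $(\ell_1+\ell_2u)^2=A_t^2\,\nu(\omega+bu)$ for infinitely many $u$. This is then an identity of polynomials. Since $\nu$ has a simple root, $A_t=0$ and $\ell=0$. ∎

#### Proof of Theorem 2

For fixed $p_i$ and $s_i$, conditional Jensen's inequality gives

$$\mathrm{Var}\sum_ip_im_t(s_i)\le\mathrm{Var}\sum_ip_iN_{1t}(s_i).$$

So $K_t^0\le[k^*(\lambda_{it},\lambda_{lt})]$. Also $D_t\le D_t^*$, and (2) yields $V_t\le V_t^*$.

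Now let a fair coin decide, in each period, whether the $N_{it}$ are all identical or all independent. Then $V_t=V_t^*/2$. For every exchangeable $V$ and every $W$, the Gauss–Markov theorem gives

$$\Sigma(V^{*-1},V)\le\Sigma(V^{*-1},V^*)\le\Sigma(W,V^*)=2\,\Sigma(W,V^*/2).\qquad∎$$

#### Proof of Theorem 3

By A2 and B2, $\max_{i\le d,t\le T}\xi_{it}=o_p(T^\iota)$ for every $\iota>0$.

*Step 1: first stage and diagonal weights.* By (F1), the normalized least squares criterion and its Hessian converge uniformly on $\Theta$. By A3 the limit has its unique minimum at $\theta_0$. The limiting Hessian there, $2\mathrm E\dot\lambda_{it}\dot\lambda_{it}'$, is non-singular: A5 forces the $\beta$-part of a null vector to vanish, and A3 prevents $u_{it}$ from being constant. The gradient at $\theta_0$ is a time average of martingale differences whose variance is bounded in $d$. A Taylor expansion gives $\tilde\theta-\theta_0=O_p(n^{-1/2})$ and $\bar\theta-\theta_0=O_p(T^{-1/2})$. In particular, $\max_{i,t}|\tilde\lambda_{it}-\lambda_{it}|=o_p(1)$.

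The class $\Psi$ is compact under locally uniform convergence, and it has envelope $s+s'$. It contains

$$\psi_0(s,s')=\tfrac12\mathrm{Var}\{N_{1t}(s)-N_{2t}(s')\},\qquad\text{for which }\psi_0(s,s)=v(s).$$

By (F1) on $\Theta\times\Psi$, the normalized criterion (5) converges uniformly to a constant plus $\mathrm E(\psi-\psi_0)^2(\lambda_{1t},\lambda_{2t})$. By compactness, $\hat\psi\to\psi_0$ in probability, uniformly on compact subsets of the support of $(\lambda_{1t},\lambda_{2t})$.

That support contains $(s,s)$ for each $s$ in the support of $\lambda_{1t}$, because $\mathrm P(\lambda_{1t},\lambda_{2t}\in O)\ge\mathrm P(\lambda_{1t}\in O)^2$ for open $O$. Put $\hat v_{it}=\hat v(\tilde\lambda_{it})$. Truncation and equicontinuity now give

$$C^{-1}\le\hat v_{it}/v_{it}\le C\ \text{ for all }i,t,\qquad \max_{i,t:\,\lambda_{it}\le M}|\hat v_{it}/v_{it}-1|=o_p(1)\ \text{ for each }M. \tag{A.3}$$

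The first bound, like the similar bounds below, holds with probability tending to one.

*Step 2: the estimated kernel.* Let $\delta_j=(d^{\,j/J}n)^{-1/2}$. Fix $j\in\{1,\dots,J\}$ and suppose that $\hat\beta^{(j-1)}-\beta_0=O_p(\delta_{j-1})$. Step 1 shows this for $j=1$.

Write $K_t=K_t(\beta_0)=\Gamma_t^*\Gamma_t$, where

$$\Gamma_tp=\Big(\sum_ip_i,\ \sum_ip_iu_{it},\ \sum_ip_i1_{[0,u_{it}]}\Big)\in\mathbb R^2\oplus L^2(0,\infty).$$

Define $\hat\Gamma_t$ likewise from $\hat u_t$, and let $\tau=\max_t\|\hat\Gamma_t-\Gamma_t\|$ in operator norm. The claim is that $\phi_j\tau^2=o_p(1)$.

Put $\Delta=T^\iota\delta_{j-1}$ with $\iota$ small. Then $\max_{i,t}|\hat u_{it}-u_{it}|\le\Delta$. Let $n_t=\sup_s\#\{i:|u_{it}-s|\le\Delta\}$. The intervals between $u_{it}$ and $\hat u_{it}$ have length at most $\Delta$, and no point lies in more than $n_t$ of them. The Cauchy–Schwarz inequality gives

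$$\|\hat\Gamma_t-\Gamma_t\|^2\le d\Delta^2+n_t\Delta .$$

Given $\mathcal E$ and $u_{it}$, the number of other indices within $2\Delta$ of $u_{it}$ is binomial, with mean at most $Ld(4\Delta)^\kappa$. A binomial variable exceeds twice its mean plus $y$ with probability at most $e^{-y}$. A union bound over $(i,t)$ gives $\max_tn_t\le C(d\Delta^\kappa+\log T)$. Therefore

$$\phi_j\tau^2\le C\phi_jd\Delta^{1+\kappa}+C\Delta\log T\le CT^{2\iota}\Big(d^{\frac{1-\kappa}{1+\kappa}+\frac1J}\big/n\Big)^{(1+\kappa)/2}+o(1).$$

By B2 this tends to zero for small $\iota$, which proves the claim.

Put $\hat\Omega_t=\hat W_t^{-1}$ and $W_t=(D_t+K_t)^{-1}$. One has $\hat K_t\le2K_t+2\tau^2I$, and the same with the two kernels exchanged. The proof of Theorem 2 gives $K_t^0\le[\omega_0+b_0\min(u_{it},u_{lt})]\le CK_t$. Together with (A.3) and $\phi_j\le1$, these imply, for all $t\in B_j$,

$$C^{-1}W_t\le\hat W_t\le CI,\qquad V_t\le C\phi_j^{-1}\hat\Omega_t. \tag{A.4}$$

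*Step 3: the gain from one stage.* Let $X_t=\partial u_t(\beta_0)/\partial\beta'$. Lemma 2 and (F1) give

$$\frac1{d|B_j|}\sum_{t\in B_j}X_t'W_tX_t\xrightarrow{p}H:=\mathcal I/b_0^2.$$

Also $\|\hat X_t-X_t\|\le o_p(1)\|\xi_t\|$ uniformly in $t$. By (A.4) and A5, $\hat H_j^{-1}=O_p(1)$.

Taylor's formula gives $u_t-\hat u_t=-\hat X_t(\hat\beta^{(j-1)}-\beta_0)+r_t$, with $\|r_t\|\le O_p(\delta_{j-1}^2)\|\xi_t\|$. Substituting in (6), the error before projection is

$$\Big(1-\frac{b_0}{\check b}\Big)(\hat\beta^{(j-1)}-\beta_0)+\frac{\hat H_j^{-1}}{\check b\,d|B_j|}\sum_{t\in B_j}\hat X_t'\hat W_t\,(e_t+s_t+b_0r_t),$$

where $s_t=(\omega_0-\check\omega)\mathbf 1+(b_0-\check b)\hat u_t$. The first term and the term in $r_t$ are $O_p(\delta_{j-1}n^{-1/2})$. This is $o_p((d^{\,j/J}T)^{-1/2})$, since B2 implies $\alpha<J$.

Let $\hat x_t$ be a column of $\hat X_t$, and let $\hat w_t=\hat W_t\hat x_t$. This vector is predictable for $t\in B_j$, because $\tilde\theta$, $\hat v$ and $\hat\beta^{(j-1)}$ use only earlier blocks. Moreover $\|\hat w_t\|_{\hat\Omega_t}\le C\|\xi_t\|$. By (A.4) and (F2), the term in $e_t$ is $O_p((\phi_jd|B_j|)^{-1/2})$. The term in $s_t$ has the same order, because

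$$|\hat w_t's_t|\le O_p(|B_j|^{-1/2})\,\|\hat w_t\|_{\hat K_t},\qquad \|\hat w_t\|_{\hat K_t}\le\phi_j^{-1/2}\|\hat w_t\|_{\hat\Omega_t}.$$

Since $\phi_jd=d^{\,j/J}$, the error is $O_p(\delta_j)$, and the projection is inactive with probability tending to one. By induction, Steps 2 and 3 apply to every $j\le J$.

*Step 4: the last stage.* Now $j=J$, so $\phi_J=1$ and $\tau=o_p(1)$. Call a sequence $(a_t)$ *negligible* if $(dT)^{-1}\sum_{t\in B_J}a_t^2=o_p(1)$. Let $x_t$ be the column of $X_t$ corresponding to $\hat x_t$, and let $w_t=W_tx_t$. By Lemma 2, $\|w_t-D_t^{-1}x_t^\perp\|_{D_t}$ and $\|w_t\|_{K_t}$ are negligible. Next,

$$\hat\Omega_t(\hat w_t-w_t)=(\hat x_t-x_t)+(D_t-\hat D_t)w_t+(K_t-\hat K_t)w_t.$$

The $\hat W_t$-norm of each term on the right is negligible, as follows.

- For the first term, this follows from $\|\hat x_t-x_t\|\le o_p(1)\|\xi_t\|$.
- For the second, the squared norm is at most
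$$C\|w_t-D_t^{-1}x_t^\perp\|^2_{D_t}+C\sum_i(1-\hat v_{it}/v_{it})^2(x_{it}^\perp)^2.$$
Split the sum according to whether $\lambda_{it}\le M$, apply (A.3), and let $M\to\infty$.
- For the third, every vector $p$ satisfies
$$|p'(K_t-\hat K_t)w_t|\le\tau\|p\|\,\|w_t\|_{K_t}+\tau\|p\|_{\hat K_t}\|w_t\|\le C\tau\|p\|_{\hat\Omega_t}\|\xi_t\|.$$
So the norm is at most $C\tau\|\xi_t\|$.

Thus $\|\hat w_t-w_t\|_{\hat\Omega_t}$ is negligible, which gives $\hat H_J\to H$ in probability. The sequence

$$\|\hat w_t\|_{\hat K_t}\le\|\hat w_t-w_t\|_{\hat\Omega_t}+\|w_t\|_{K_t}+\tau\|w_t\|$$

is also negligible. The term in $s_t$ is therefore $o_p((dT)^{-1/2})$. Finally,

$$\hat w_t'e_t=x_t^{\perp\prime}D_t^{-1}\eta_t+(w_t-D_t^{-1}x_t^\perp)'\eta_t+w_t'\zeta_t+(\hat w_t-w_t)'e_t .$$

By (F2), (A.4) and $K_t^0\le CK_t$, the last three terms sum over $B_J$ to $o_p(\sqrt{dT})$. Since $|B_J|/T\to1$,

$$\sqrt{dT}\,(\hat\beta-\beta_0)=\frac{H^{-1}}{b_0\sqrt{dT}}\sum_{t\in B_J}\sum_{i\le d}\frac{x_{it}^\perp\eta_{it}}{v_{it}}+o_p(1).$$

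Order the summands lexicographically in $(t,i)$. They are martingale differences for the filtration generated by $\mathcal E$ and the successive $\varepsilon_{it}$. They are identically distributed with covariance $H$, so the Lindeberg condition holds. By (F1), the average of their outer products tends to $H$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives the limit $N(0,b_0^{-2}H^{-1})=N(0,\mathcal I^{-1})$. ∎

#### Proof of Theorem 4

Apply Lemma 2 with $M_t=K_t^0$. For columns $y_t$ and $z_t$ of $\dot\lambda_t$, the Cauchy–Schwarz inequality gives

$$d^{-1}\mathrm E[z_t'V_t^{-1}y_t]\to\mathrm E[z_{it}y_{it}^\perp/v_{it}]=\mathrm E[z^\perp_{it}y_{it}^\perp/v_{it}].$$

The columns for $\omega$ and $b$ are functions of $u_{it}$, so they have $y^\perp=0$. The columns for $\beta$ give $\mathcal I$. ∎

#### Proof of Proposition 1

Start the recursion from $\omega$ at time $-q$. The update map is non-decreasing and preserves $[\omega,\infty)$, so the iterates increase with $q$. For $\lambda$ independent of $N$, $\|N(\lambda)-\lambda\|_{L^p}\le C_p(1+\|\lambda\|_{L^p})^{1/2}$. Since $a+b<1$, the iterates are bounded in every $L^p$. Their limit solves the recursion, because $\mathrm E|N(s)-N(s')|=|s-s'|$. This proves A1. A2 follows because the coefficients of the index and of its derivatives decay geometrically, uniformly on $\Theta$.

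For A3, $\lambda_{it}(\theta)-\lambda_{it}$ is an affine function of past values of $(Y,Z)$. The most recent lag with a non-zero coefficient would give it positive conditional variance. If it vanishes, all coefficients therefore vanish, and $\theta=\theta_0$. Lemma 1 gives A4 and C1.

In (7), the independent term $\gamma Z_{i,t-1}$ gives B1 with $\kappa=1$. For A5, drop $i$ and suppose that $\ell'x_t$ is a function of $(u_t,\mathcal E)$. Condition on $\mathcal E$, $\mathcal F_{t-3}$ and $Y_{t-2}$. Up to additive constants,

$$u_t=Y_{t-1}+\gamma Z_{t-1}+a\gamma Z_{t-2},\qquad \partial_au_t=\gamma Z_{t-2},\qquad \partial_\gamma u_t=(u_t-Y_{t-1})/\gamma.$$

So $\ell_1\gamma Z_{t-2}-\ell_2Y_{t-1}/\gamma$ is a function of $u_t$. On $\{Y_{t-1}=0\}$ the pair $(Z_{t-2},u_t)$ has a planar density, which forces $\ell_1=0$.

Now condition also on $Z_{t-2}$. The values $0$ and $1$ of $Y_{t-1}$ both have positive probability, and the laws of $\gamma Z_{t-1}$ and $1+\gamma Z_{t-1}$ are not mutually singular. Hence $Y_{t-1}$ is not a function of $u_t$, and $\ell_2=0$. ∎

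#### Proof of Proposition 2

Drop $i$. If A5 fails, then $x_t$ is a function of $(u_t,\mathcal E)$.

*Algebraic $a$.* Let $P(z)=\sum_{k\le q}p_kz^k$ be an irreducible integer polynomial with $P(a)=0$, so that $P'(a)\ne0$. Given $\mathcal E$ and the earlier past, the string $(Y_{t-1-k})_{k\le q}$ equals each of $(p_k^+)$ and $(p_k^-)$ with positive probability, by Lemma 1. The two strings give the same $u_t$, but values of $x_t$ that differ by $P'(a)$. Hence A5 holds.

*Large $c$.* Write $I$ for mutual information and $h$ for differential entropy, both conditional on $\mathcal E$. Put $\mathbf Y=(Y_0,\dots,Y_{q-1})$ and $S_t=(u_t,x_t)'$. The proof shows that $S_q$ carries about twice as much information on $\mathbf Y$ as $u_q$ can.

*(i) The information in $u_q$.* Let $g$ be an independent standard normal. The function $\varphi(r)=h(u_t+rg)$ is finite, non-decreasing in $r>0$, and independent of $t$. Since $u_q-a^qu_0$ is a function of $\mathbf Y$,

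$$I(\mathbf Y;u_q+rg)=\varphi(r)-\varphi(ra^{-q})+q\log(1/a)+I(\mathbf Y;u_0+ra^{-q}g).$$

Use monotonicity and data processing, and then let $r\downarrow0$. Lower semicontinuity of mutual information and Fatou's lemma give

$$I(\mathbf Y;u_q)\le q\log(1/a)+I(\mathbf Y;u_0). \tag{A.5}$$

This also holds for binary data.

In the rest of this proof, constants depend only on $(a,b,\rho)$. Let $\mu=\mathrm E\lambda_t=c/(1-a-b)\ge1$, which is proportional to $\omega$. From $\lambda_t-\mu=b\sum_k(a+b)^ke_{t-1-k}$ and $\|e_t\|_{L^p}\le C_p(1+\|\lambda_t\|_{L^p})^{1/2}$, one gets $\|\lambda_t-\mu\|_{L^p}\le C_p\sqrt\mu$.

*(ii) The bound $I(\mathbf Y;u_0)\le C$.* Let $z(y)=\Phi^{-1}(1-\exp(-e^y))$. Given its common shock $F$, the logarithm of a waiting time $Q$ has log-density

$$f(y)=y-e^y+\tfrac12z(y)^2-\frac{(z(y)-\sqrt\rho F)^2}{2(1-\rho)}+\text{const}.$$

Using $\mathrm E[F\mid Q]=\sqrt\rho\,z(\log Q)$,

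$$\mathrm E[f(\log Q)-f(\log Q+\delta)]=e^\delta-1-\delta+\frac{\rho}{2(1-\rho)}\,\mathrm E\{z(\log Q+\delta)-z(\log Q)\}^2 .$$

Here $z'=e^y(1-\Phi(z))/\Phi'(z)\le2(1+e^y)$. This follows from the bound on Mills' ratio, together with $e^y(1-\Phi(z))\le\Phi(z)$ when $z\le0$. So the last display is at most $C\delta^2e^{2|\delta|}$.

The count $N(s)$ is determined by the first $N(s)+1$ waiting times. Multiplying all waiting times by $s/s'$ turns it into $N(s')$. Wald's identity and data processing, with $\delta=\log(s'/s)$, therefore bound the mean Kullback–Leibler divergence between the laws of $N(s)$ and $N(s')$ given $F_t$. For $s,s'\ge\omega$ the bound is

$$C(s+1)\,\frac{|s-s'|^2}{\omega^2}\Big(1+\frac{|s-s'|}\omega\Big)^2. \tag{A.6}$$

Now $I(\mathbf Y;u_0)$ is at most the mean divergence between the law of $\mathbf Y$ given $(\lambda_0,\mathcal E)$ and the corresponding law started from $\mu$. Along the same counts, the two intensities at time $k$ differ by $a^k|\lambda_0-\mu|$, and both are independent of $F_k$. The chain rule, (A.6) and the moment bounds give $I(\mathbf Y;u_0)\le C\sum_ka^{2k}\le C$.

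*(iii) The information in $S_q$.* By (A.2), $S_q-A^qS_0$ is a function of $\mathbf Y$, where $A=\left(\begin{smallmatrix}a&0\\1&a\end{smallmatrix}\right)$ has determinant $a^2$. Let $\mathbf g\sim N(0,I_2)$ be independent, and put $R=S_q/\sqrt\mu+A^q\mathbf g$. Since $\mathrm{Var}(S_0)=O(\mu)$, the Gaussian maximum entropy bound gives

$$I(\mathbf Y;S_q)\ge h(R)-h(R\mid\mathbf Y)\ge h(R)+2q\log(1/a)-C.$$

Let $\Delta_t$ be the difference between the vectors $S_t/\sqrt\mu$ of series 1 and 2, which are iid given $\mathcal E$. Let $p_q$ be the $N(0,2A^qA^{q\prime})$ density. The integral of the squared conditional density of $R$ has mean $\mathrm E\,p_q(\Delta_q)$. Jensen's inequality thus yields $h(R)\ge-\log\mathrm E\,p_q(\Delta_q)$. Moreover,

$$\Delta_{t+1}=\begin{pmatrix}a+b&0\\1&a\end{pmatrix}\Delta_t+\binom10\frac{e_{1t}-e_{2t}}{\sqrt\mu}.$$

Since $\mathrm E\{e_{it}-N_{it}(\mu)+\mu\}^2=\mathrm E|\lambda_{it}-\mu|=O(\sqrt\mu)$, the innovations may be replaced, as $c\to\infty$, by the iid variables $\{N_{1t}(\mu)-N_{2t}(\mu)\}/\sqrt\mu$. These have bounded variance. The renewal expansion $N(\mu)-\mu=-\sum_{l\le\mu}(Q_l-1)+o_p(\sqrt\mu)$ shows that they tend to a normal law with variance $\mathrm{Var}(Q_{1t,1}-Q_{2t,1})>0$.

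The vectors $(1,0)'$ and $(a+b,1)'$ span $\mathbb R^2$. Hence $\Delta_q$ tends to a non-singular normal law that does not depend on $q$. Its density is bounded, so $\limsup_{c\to\infty}\mathrm E\,p_q(\Delta_q)\le C$ for every $q$.

Combining (i)–(iii),

$$\liminf_{c\to\infty}\{I(\mathbf Y;S_q)-I(\mathbf Y;u_q)\}\ge q\log(1/a)-C.$$

Choose $q$ so that the right side is positive. The difference on the left is zero whenever A5 fails, so A5 holds for all large $c$. ∎

#### Proof of Corollary 1

Apply Theorem 3 with $\kappa=0$. By (4), $[\Sigma_d(W)]_{aa}\ge[G_d^{-1}]_{aa}\ge1/[G_d]_{aa}$, and Theorem 4 gives the lower bound. The last claim is Theorem 1. ∎

#### Proof of Proposition 3

Keep the notation of the proof of Proposition 2, and let $^\circ$ denote centering given $\mathcal E$. The matrix $\mathrm{Var}(S_t^\circ)$ does not depend on $t$. It is non-singular: if $\ell'S_t^\circ=0$, taking covariances with $\eta_{t-1}$ and then with $\eta_{t-2}$ gives $\ell_1=\ell_2=0$.

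Let $\sigma_j^2$ be the residual variance of the linear projection of $Y_0^\circ$ on $S_j^\circ$. Then $\det\mathrm{Var}(Y_0^\circ,S_j^\circ)=\sigma_j^2\det\mathrm{Var}(S_j^\circ)$. By (A.2), $(Y_0^\circ,S_1^\circ)$ is a linear image of $(Y_0^\circ,S_0^\circ)$ with determinant $a^2$. Hence

$$\mathrm E\,\mathrm{Var}(Y_0\mid S_1,\mathcal E)\le\sigma_1^2=a^4\sigma_0^2\le a^4\,\mathrm E(Y_0^\circ-bu_0^\circ)^2=a^4\sigma^2.$$

The entropy of a binary variable with variance $s$ is $\log2-\sum_{k\ge1}(1-4s)^k/\{2k(2k-1)\}$, which is concave and increasing in $s$. By Jensen's inequality, the entropy of $Y_0$ given $(S_1,\mathcal E)$ is at most $\mathfrak h(p_*)$. Its entropy given $(u_0,\mathcal E)$ is the left side of (8). So (8) implies

$$I(Y_0;S_1)>\log(1/a)+I(Y_0;u_0).$$

If A5 failed, the left side would equal $I(Y_0;u_1)$, contradicting (A.5) with $q=1$. ∎
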